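# Gaussian Mixture Recovery from Per-Sample Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

In compressive imaging and multi-task regression, each draw from a Gaussian mixture is seen only through a few random linear measurements of its own. We give an algorithm that learns from such sketches when the mixture has many components with unknown, different means and covariances. It requires no separation, minimum weight or genericity. Consider $K$ centered components in $\mathbb R^d$ whose covariances have rank at most $r$, Frobenius norm at most $1$ and spectral norm at most $\lambda$. With $m=O(\sqrt{r\log K}/\epsilon+\log K)$ measurements per sample, the algorithm recovers the covariance that generated a new sketch to Frobenius error $\epsilon+O(\lambda\sqrt{\log K})$. It uses $\mathrm{poly}(d)K^{O(1/\epsilon^2)}$ samples and time. For $r\gtrsim\log K$, both $m$ and the additive error term are optimal up to constants, even if the mixture is known. Thus, at every fixed accuracy, learning in polynomial time costs only a constant factor in measurements, and far fewer than $r$ of them can suffice.

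## 1 Introduction

Gaussian mixtures are a standard prior for signals acquired by compressive devices (Yu and Sapiro 2011). Clean training signals are often unavailable, so the prior has to be fitted to the measurements (Yang et al. 2015). The same problem arises in multi-task linear regression. There the signal is the regression vector of a task, its measurements are a few labeled examples, and the components are groups of related tasks (Kong et al. 2020a). The following model covers both settings.

**Definition 1 (Sketched mixture).** Draw a label $k\in[K]$ with probability $w_k>0$, and then a signal $x\sim N(\mu_k,\Sigma_k)$ in $\mathbb R^d$. A *sketch* of $x$ consists of $m$ pairs $(a_i,y_i)$ with
$$y_i=a_i^\top x+\sigma\xi_i,\qquad a_i\sim N(0,I_d),\quad \xi_i\sim N(0,1).$$
All $a_i,\xi_i$ are independent and are drawn anew for every signal. The labels, the signals, the mixture parameters and $\sigma\ge0$ are unknown.

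The goal is to learn, from independent sketches, a decoder that maps a new sketch to the parameters of its component. Such a decoder approximates the mixing distribution. If the components are separated, it also clusters the sketches.

Two features make this difficult. When $m$ is below the rank of the covariances, no signal can be reconstructed. When $K$ is large, moment methods use order about $\log K$, and the tensors have $d^{\Theta(\log K)}$ entries. To our knowledge, existing guarantees leave the following question open:

> *Can a mixture with many unknown covariances be learned in polynomial time from as few measurements per sample as are needed when the mixture is known?*

We answer it positively, up to a constant factor in the worst case, at every fixed relative accuracy. Our contributions are as follows.

- We give a decoder for arbitrary means and covariances (Theorem 2). For centered mixtures of rank $r\gtrsim\log K$, it uses $O(\sqrt{r\log K}/\epsilon)$ measurements per sample and $\mathrm{poly}(d)K^{O(1/\epsilon^2)}$ time. The supports of the components may intersect or coincide.
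- We prove matching lower bounds on the number of measurements and on the error. They hold for decoders that know the mixture and have unlimited time (Theorem 3).
- We show how to compute Gaussian mixture moments of order $n$ implicitly, with cost exponential in $n$ rather than in $n\log d$, when the covariances are unknown and different (Theorem 1). This also extends the polynomial-time density estimation theorem of Diakonikolas and Kane (2024) to a class of non-spherical mixtures.

## 2 Related Work

**Learning from per-sample measurements.** Yu and Sapiro (2011) and Yang et al. (2015) fit mixtures to compressive data by EM-type methods, without a global polynomial-time guarantee. Reboredo et al. (2016) study classification with known parameters through the Bhattacharyya bound, which we also use. Estimating a single covariance or a single shared subspace is well understood (Azizyan et al. 2018; Tripuraneni et al. 2021; Niu et al. 2024). Even (2026) studies thresholds for clustering Gaussian mixtures with missing data.

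**Mixed regression and subspace clustering.** If every $\Sigma_k$ vanishes, Definition 1 is mixed linear regression with batches. Kong et al. (2020a) solve it in polynomial time given some batches of size $\tilde O(\sqrt K)$. Kong et al. (2020b) reach size $O(\log K)$ at quasi-polynomial cost. For unions of $r$-dimensional subspaces with missing entries, Eriksson et al. (2011) use $O(r\log^2d)$ entries per point and superpolynomially many points. Ongie et al. (2018) use about $K^{1/p}r$ entries and tensors of order $p$. Both subspace methods work by completing the points, which requires at least $r$ observations of each.

**Mixtures with many components.** Even with full observations, general algorithms take time exponential in $K$ (Moitra and Valiant 2010; Bakshi et al. 2022). Sum-of-squares methods reach logarithmic separation in quasi-polynomial time (Hopkins and Li 2018; Kothari et al. 2018). Spectral list decoding of covariances takes polynomial time, but its error is polynomial in $K$ (Diakonikolas et al. 2023a).

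The closest work is that of Liu and Li (2022) and Diakonikolas and Kane (2024). They compress tensors $\sum_kw_kv_k^{\otimes j}$ one order at a time, and our first stage adopts this idea. Their method needs an unbiased estimator of these tensors. For $v_k=\Sigma_k$, the moments reveal only the full symmetrization, which has been inverted under smoothed or generic assumptions (Ge et al. 2015; Bafna et al. 2022). Applying the compression to the signals themselves requires dimension $K\binom{r+j-1}{j}$. We instead compress the symmetrized moments and never invert the symmetrization.

## 3 Preliminaries

### Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes a universal constant that may change between lines. The standard Gaussian measure is $\gamma$, and $g\sim\gamma$ is independent of everything else. Expectation over component $k$ is $\mathbb E_k$. Running time counts real arithmetic operations, with Gaussian sampling and symmetric eigendecomposition available at polynomial cost.

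### Fock Inner Product and Hermite Transform

Let $\mathcal P_j$ be the space of real homogeneous polynomials of degree $j$ in $v\in\mathbb R^d$. For $f\in\mathcal P_j$, let $T_f$ be the symmetric tensor with $f(v)=T_f(v,\dots,v)$.

**Definition 2 (Fock inner product).** For monomials, $\langle v^\alpha,v^\beta\rangle=\alpha!\,\mathbf 1_{\alpha=\beta}$. The induced norm of a polynomial $f$ is written $\|f\|$.

We use four standard facts (Bargmann 1961; Janson 1997).

- **(F1)** For $f\in\mathcal P_j$, $\|f\|^2=j!\|T_f\|_F^2$, so the norm is rotation invariant. Since symmetrization is a contraction, polynomials $f_i\in\mathcal P_{j_i}$ satisfy $\|\prod_if_i\|^2\le\frac{(\sum_ij_i)!}{\prod_ij_i!}\prod_i\|f_i\|^2$.
- **(F2)** Multiplication by $v_i$ is adjoint to $\partial_i$. For $f\in\mathcal P_j$, $\sum_i\|\partial_if\|^2=j\|f\|^2$ and $\langle f,(x^\top v)^j/j!\rangle=f(x)$.
- **(F3)** If $\zeta$ is a standard complex Gaussian vector, then $\langle f,h\rangle=\mathbb E f(\zeta)\overline{h(\zeta)}$.
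- **(F4)** The map $\mathcal Wf(z)=\mathbb Ef(z+\mathrm ig)$ sends monomials to Hermite polynomials. It is an isometry onto a dense subspace of $L^2(\gamma)$, it commutes with derivatives, and $\mathbb E\,\mathcal Wf(x+g)=f(x)$.

**Definition 3 (Sobolev norm).** Let $\|u\|_{\mathsf S}^2=\mathbb E_\gamma[u^2+\|\nabla u\|^2+\|\nabla^2u\|_F^2]$.

By (F2) and (F4), polynomials $f_j\in\mathcal P_j$ satisfy
$$\Big\|\sum_j\mathcal Wf_j\Big\|_{\mathsf S}^2=\sum_j(1+j^2)\|f_j\|^2.\tag{1}$$

## 4 Algorithms and Theoretical Results

The algorithm has a resolution parameter $s>0$, which sets the scale of the error.

**Definition 4 (Parameter distance).** For $\theta=(\mu,\Sigma)$ and $\theta'=(\mu',\Sigma')$, let
$$\Delta_s(\theta,\theta')^2=\frac{\|\mu-\mu'\|^2}{s}+\frac{\|\Sigma-\Sigma'\|_F^2}{s^2}.$$
We write $\theta_k=(\mu_k,\Sigma_k)$.

**Assumption 1.** The algorithm is given $K$ and positive numbers $s,\nu,R$ such that, for all $k$,
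$$\|\Sigma_k\|\le s/8,\qquad \|\mu_k\|^2+\operatorname{tr}\Sigma_k+\sigma^2\le\nu,\qquad \Delta_s(\theta_k,0)\le R.$$

Every mixture satisfies this for suitable $s,\nu,R$. Since $\|\Sigma_k\|_F^2\le s\operatorname{tr}\Sigma_k$, we may take $R^2\le\nu/s$. Dividing the measurements by $\sqrt s$ reduces to $s=1$, and we describe the algorithm in that scale.

Stage I learns the density of $x+g$. Stage II turns a sketch into a substitute for $x+g$ and reads the parameters from the derivatives of the log-density at that point.

### Stage I: Implicit Density Estimation

Let $\rho=\sum_kw_k\rho_k$ be the density of $x+g$ with respect to $\gamma$. Define
$$\phi_{k,j}(v)=\mathbb E_k(x^\top v)^j/j!,\qquad \phi_j=\sum_kw_k\phi_{k,j}.$$
Lemma 1 shows that $\rho=\sum_j\mathcal W\phi_j$. The $\phi_{k,j}$ are the homogeneous parts of $\exp(\mu_k^\top v+v^\top\Sigma_kv/2)$. Applying $v^\top\nabla$ gives
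$$j\,\phi_{k,j}=(\mu_k^\top v)\,\phi_{k,j-1}+(v^\top\Sigma_kv)\,\phi_{k,j-2}.\tag{2}$$
We maintain small spaces $V_j\subset\mathcal P_j$ that nearly contain every $\phi_{k,j}$. By (2), it suffices to search within
$$W_j=\operatorname{span}(\mathcal P_1V_{j-1}\cup\mathcal P_2V_{j-2}).$$

Fix a maximal degree $n$. Following the use of independent local averages in Kong et al. (2020a), take $2n$ disjoint groups of $\lceil\nu/n\rceil$ measurements from a sketch. The averages of $y_ia_i$ over these groups are the *replicas* $\tilde x_1,\dots,\tilde x_{2n}$. For $f\in\mathcal P_j$ with $j\le n$, polarization gives
$$\tilde f:=T_f(\tilde x_1,\dots,\tilde x_j)=\frac1{2^jj!}\sum_{b\in\{\pm1\}^j}b_1\cdots b_j\,f\Big(\sum_ib_i\tilde x_i\Big).$$
Define $\tilde f'$ in the same way from $\tilde x_{n+1},\dots,\tilde x_{n+j}$. Averaging over $N$ fresh sketches and $N$ draws of $\zeta$, set
$$\hat G(f,h)=\operatorname{avg}\operatorname{Re}f(\zeta)\overline{h(\zeta)},\qquad \hat M(f,h)=\operatorname{avg}\tfrac12(\tilde f\tilde h'+\tilde f'\tilde h),\qquad \hat\ell(f)=\operatorname{avg}\tilde f.\tag{3}$$
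These are unbiased for $\langle f,h\rangle$, $M_j(f,h):=\mathbb Ef(x)h(x)$ and $\mathbb Ef(x)=\langle f,\phi_j\rangle$, respectively.

The parameters are
$$B=e^{8R^2},\qquad \eta=e^{-6n},\qquad D=\lceil B^2/\eta^2\rceil,\qquad N=\lceil d^4e^{C_1n}\rceil,$$
where $C_1$ is a sufficiently large constant.

**Algorithm 1 (Density estimation).**

1. Set $V_{-1}=\{0\}$, $V_0=\mathcal P_0$ and $\hat\phi_0=1$.
2. For $j=1,\dots,n$:
   - Compute (3) on $W_j$ from fresh data.
   - Let $V_j$ be spanned by the $D$ leading generalized eigenvectors of $(\hat M,\hat G)$. If $\dim W_j\le D$, let $V_j=W_j$.
   - Let $\hat\phi_j\in W_j$ solve $\hat G(\cdot,\hat\phi_j)=\hat\ell$.
3. Draw $g_1,\dots,g_N\sim\gamma$ and return $\hat\rho(z)=\frac1N\sum_{i=1}^N\sum_{j=0}^n\operatorname{Re}\hat\phi_j(z+\mathrm ig_i)$.

Each basis polynomial is stored as a linear combination of the products that span $W_j$. It is never expanded into monomials.

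**Theorem 1.** *Let Assumption 1 hold with $s=1$. Let $n\ge100(R^2+\log K+1)$ and $m\ge2(\nu+n)$. Algorithm 1 uses $d^4e^{O(n)}$ sketches and $m\,d^{O(1)}e^{O(n)}$ time. With probability at least $1-e^{-n}$, it returns an arithmetic circuit $\hat\rho$ with*
$$\|\hat\rho-\rho\|_{\mathsf S}\le e^{-n/3}.$$

The same proof applies to fully observed data.

**Corollary 1.** *Let $p=\sum_kw_kN(\mu_k,I+\Sigma_k)$, where $0\preceq\Sigma_k\preceq I/8$ and $\|\mu_k\|^2+\|\Sigma_k\|_F^2\le R^2$. Let $\epsilon\in(0,1/2]$. From samples of $p$, in time $d^{O(1)}(Ke^{R^2}/\epsilon)^{O(1)}$, one can construct an efficiently evaluable function $\hat p$ with $\|\hat p-p\|_{L^1}\le\epsilon$, with probability at least $1-\epsilon$.*

The time is polynomial when $R=O(\sqrt{\log K})$. Diakonikolas and Kane (2024, Theorem 1.2) treat this radius with all $\Sigma_k=0$.

### Stage II: Decoding a Sketch

Fix $\delta\in(0,1/2]$ and put
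$$L=\log(12K/\delta),\quad n=\lceil200(R^2+L)\rceil,\quad m_1=\lceil64(\nu+L)\rceil,\quad J=\lceil Ke^L\rceil.$$
For a single component,
$$\nabla^2\log\rho_k=H_k:=I-(I+\Sigma_k)^{-1},\qquad \nabla\log\rho_k(z)=u_k(z):=\mu_k+H_k(z-\mu_k).\tag{4}$$
These are instances of Tweedie's formulas (Efron 2011). The decoder inverts them with $\hat\rho$ in place of $\rho_k$.

**Algorithm 2 (Decoder).**

1. Let $\hat\omega$ be the average of $y_i^2$ over the first $m_1$ measurements.
2. Add independent $N(0,(m_1-\hat\omega)_+)$ noise to the next $m_1$ measurements, obtaining $y'$. Set $z=\sum_iy_i'a_i/\|y'\|$.
3. Set $\hat u=\nabla\log\hat\rho(z)$. Obtain $\hat H$ by clipping the eigenvalues of $\nabla^2\log\hat\rho(z)$ to $[0,1/2]$.
4. Let $H^\circ$ be the matrix nearest to $\hat H$ in Frobenius norm in a reference list $\hat H_1,\dots,\hat H_J$. This list is computed once, by running steps 1–3 on $J$ fresh sketches.
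5. Return $\hat\Sigma=(I-\hat H)^{-1}-I$ and $\hat\mu=(I-H^\circ)^{-1}(\hat u-H^\circ z)$.

Undefined quantities are set to zero. The list is needed because the error in $\hat H$ depends on $z$, so its product with $z$ is not controlled.

**Theorem 2.** *There is a universal constant $C_0$ with the following property. Let Assumption 1 hold and let*
$$m\ge C_0(\nu/s+L).$$
*Algorithms 1 and 2 use $d^4e^{O(R^2+L)}$ training sketches and $m\,d^{O(1)}e^{O(R^2+L)}$ time. On a new sketch with label $k$, the output $\hat\theta=(\hat\mu,\hat\Sigma)$ satisfies*
$$\Delta_s(\hat\theta,\theta_k)\le C_0\sqrt L$$
*with probability at least $1-\delta$, taken over the training data, the new sketch and the algorithm.*

Choosing $s=\max\{8\lambda,\epsilon/(C_0\sqrt L)\}$ and $R=1/s$ gives the result stated in the abstract.

**Corollary 2.** *Let $\epsilon\in(0,1]$ and $r\le d$. Suppose that $\sigma^2\le\sqrt r$ and, for all $k$,*
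$$\mu_k=0,\qquad\|\Sigma_k\|_F\le1,\qquad\|\Sigma_k\|\le\lambda,\qquad\operatorname{tr}\Sigma_k\le\sqrt r.$$
*With $m=O(\sqrt{rL}/\epsilon+L)$, and with $d^{O(1)}(K/\delta)^{O(1/\epsilon^2)}$ sketches and time,*
$$\Pr\big[\|\hat\Sigma-\Sigma_k\|_F\le\epsilon+8C_0\lambda\sqrt L\big]\ge1-\delta.$$

The trace bound is automatic when the ranks are at most $r$, but full-rank covariances are also allowed. The triangle inequality gives a clustering guarantee.

**Corollary 3.** *In the setting of Theorem 2, suppose that $\Delta_s(\theta_k,\theta_l)>4C_0\sqrt L$ for all $k\ne l$. Given $T$ new sketches, group together those whose outputs are within $2C_0\sqrt L$. This recovers the true partition with probability at least $1-T\delta$.*

For example, let $\sigma=0$, $\mu_k=0$ and $\Sigma_k=P_k/\sqrt r$, where the $P_k$ are rank-$r$ projections with $\|P_k-P_l\|_F^2\ge\beta r$ and $r\ge CL/\beta$. Then $O(\sqrt{rL/\beta})$ measurements per point suffice, in time $d^{O(1)}(K/\delta)^{O(1/\beta)}$. The time is polynomial even if the subspaces share 99% of their dimensions.

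### Lower Bounds

**Theorem 3.** *The following hold even for decoders that know the mixture.*

*(a) Let $r$ be even, $16\le K\le e^{r/16}$ and $0<\epsilon\le1/10$. There is a uniform centered mixture, with $\sigma=0$, ranks $r$, $\|\Sigma_k\|_F\le1$ and $\|\Sigma_k\|\le r^{-1/2}$, for which $\Pr[\|\hat\Sigma-\Sigma_k\|_F\le\epsilon]\ge1/2$ requires*
$$\min\{m,r\}\ge\frac{\sqrt{r\log K}}{10\,\epsilon}.$$

*(b) Let $\sigma>0$ and $s=\sigma^2/m$. For every mixture and all $k\ne l$ with $\operatorname{tr}\Sigma_k=\operatorname{tr}\Sigma_l$, any rule that predicts the label of a sketch errs with probability at least $\frac12\min\{w_k,w_l\}e^{-\Delta_s(\theta_k,\theta_l)^2}$.*

Part (a) matches the number of measurements in Corollary 2 for constant $\delta$. With $\lambda=r^{-1/2}$, it also shows that error of order $\lambda\sqrt{\log K}$ is unavoidable for every $m$.

Part (b) applies to individual mixtures. Suppose the weights are uniform, the traces are equal, $\sigma^2\asymp\nu$ and $\delta\le(2K)^{-2}$. Then label error $\delta$ requires separation of order $\sqrt L$ at resolution $s\asymp\nu/m$, as in Corollary 3.

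## 5 Conclusion

At fixed relative accuracy, Gaussian mixtures with many unknown covariances can be learned in polynomial time from an order-optimal number of measurements per sample. The algorithm is not fully polynomial, since its cost is exponential in $R^2$. The best dependence on $R$ remains open. Stage II relies on Gaussian measurement vectors, so an extension to missing entries would need a further idea. Our results are theoretical, and we have not optimized the constants.

# Supplementary Materials

Section A discusses the bounds. Sections B, C and D prove Theorems 1, 2 and 3, and Section E states the standard tools. Sections B and C use the scale $s=1$.

## A Discussion of our results

### More comparisons with related works

The table lists guarantees at constant relative separation or accuracy. The observation models differ between rows.

| Work | Components | Observations per sample | Cost |
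|---|---|---|---|
| Kong et al. (2020a) | point masses | up to $\tilde O(\sqrt K)$ measurements | polynomial |
| Kong et al. (2020b) | point masses | $O(\log K)$ measurements | quasi-polynomial |
| Eriksson et al. (2011) | rank-$r$ subspaces | $O(r\log^2d)$ entries | superpolynomial |
| Ongie et al. (2018) | generic rank-$r$ subspaces | $O(K^{1/p}r)$ entries | order-$p$ tensors |
| Diakonikolas and Kane (2024) | identity covariances | all coordinates | polynomial |
| Corollary 2 | unknown covariances | $O(\sqrt{r\log K}+\log K)$ measurements | polynomial |

There is evidence that some superpolynomial dependence on $R$ is needed. Diakonikolas et al. (2023b) consider fully observed mixtures with a common unknown covariance bounded by $I$ and mean separation $K^\beta$. They show that statistical query algorithms need complexity $d^{\Omega(1/\beta)}$.

### Intuition of the measurement complexity

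The following count is heuristic. A centered sketch contains about $m^2$ products $y_iy_j$. Each has mean $a_i^\top\Sigma_ka_j$ and fluctuations of order $\nu$. Two covariances at Frobenius distance $\epsilon$ therefore differ by about $m^2\epsilon^2/\nu^2$ units of information. Selecting one of $K$ components takes $\log K$ units, which gives $m\asymp\nu\sqrt{\log K}/\epsilon$.

## B Proof of Theorem 1

We need four lemmas. The first bounds the moments and shows that $M_j$ has few large eigenvalues, whatever its rank.

**Lemma 1.** *For all $k$ and $j$, $\|\phi_{k,j}\|\le2^{-j}B$. The Hilbert–Schmidt norm of $M_j$ on $\mathcal P_j$ is at most $B$. Moreover, $\rho=\sum_j\mathcal W\phi_j$ in the norm $\|\cdot\|_{\mathsf S}$, and $\|\rho\|_{\mathsf S}\le2B$.*

*Proof.* Let $x,x'$ be independent draws from component $k$. Use an eigenbasis of $\Sigma_k$, with eigenvalues $\lambda_i\le1/8$. The vectors $x+x'$ and $x-x'$ are independent, and $4x^\top x'=\|x+x'\|^2-\|x-x'\|^2$. For $|t|\le4$ this gives
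$$\mathbb Ee^{tx^\top x'}=\prod_i(1-t^2\lambda_i^2)^{-1/2}\exp\Big(\frac{t\mu_{k,i}^2}{1-t\lambda_i}\Big)\le e^{16\|\Sigma_k\|_F^2+8\|\mu_k\|^2}\le B^2.$$
By (F2), $\|\phi_{k,j}\|^2=\mathbb E(x^\top x')^j/j!$. Hence $\sum_j4^j\|\phi_{k,j}\|^2\le B^2$, which proves the first claim.

Again by (F2), the squared Hilbert–Schmidt norm of the form $\mathbb E_kf(x)h(x)$ is
$$\frac{\mathbb E(x^\top x')^{2j}}{(j!)^2}=\binom{2j}{j}\|\phi_{k,2j}\|^2\le B^2.$$
Averaging over $k$ proves the second claim.

Finally, $\rho_k(z)=\mathbb E_ke^{x^\top z-\|x\|^2/2}$, so $\mathbb E_\gamma\rho_k^2=\mathbb Ee^{x^\top x'}<\infty$. For $f\in\mathcal P_j$, (F4) gives $\mathbb E_\gamma[\rho\,\mathcal Wf]=\mathbb Ef(x)=\langle f,\phi_j\rangle$. Thus $\sum_j\mathcal W\phi_j$ is the Hermite expansion of the smooth function $\rho$. By (1), it converges in $\|\cdot\|_{\mathsf S}$, and $\|\rho\|_{\mathsf S}^2\le B^2\sum_j(1+j^2)4^{-j}\le4B^2$. ∎

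The second lemma controls how errors propagate through (2). Using (F1) alone would lose a factor $R^{\Theta(n)}$, which is superpolynomial when $R^2\asymp n\asymp\log K$.

**Lemma 2.** *If $f\in\mathcal P_{j-1}$, then $\|(\mu^\top v)f\|\le\sqrt j\,\|\mu\|\|f\|$. If $f\in\mathcal P_{j-2}$ and $\Sigma$ is symmetric, then*
$$\|(v^\top\Sigma v)f\|^2\le\big(j\|\Sigma\|_F^2+j^2\|\Sigma\|^2\big)\|f\|^2.$$

*Proof.* The first bound is (F1). For the second, rotate so that $q=v^\top\Sigma v=\sum_i\lambda_iv_i^2$. Let $b_j$ be the squared norm of multiplication by $q$ from $\mathcal P_{j-2}$ to $\mathcal P_j$, with $b_0=b_1=0$. The adjoint of this map is $q(\partial)$. The operator identity $\partial_i^2v_i^2-v_i^2\partial_i^2=4v_i\partial_i+2$ gives
$$\|qf\|^2=\|q(\partial)f\|^2+4\sum_i\lambda_i^2\|\partial_if\|^2+2\|\Sigma\|_F^2\|f\|^2.$$
Therefore $b_j\le b_{j-2}+4(j-2)\|\Sigma\|^2+2\|\Sigma\|_F^2$, and the claim follows by induction. ∎

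The third lemma bounds the variance of the estimators independently of $d$.

**Lemma 3.** *Let $j\le n$, and let $f,h\in\mathcal P_j$ have unit norm. Each summand in (3) has second moment at most $e^{Cn}$.*

*Proof.* By (F3) and (F1), $\mathbb E|f(\zeta)h(\zeta)|^2=\|fh\|^2\le4^j$. This handles $\hat G$.

Given $x$, the vector $y_ia_i$ has mean $x$ and covariance $(\|x\|^2+\sigma^2)I+xx^\top$. Put $\tau=2(\|x\|^2+\sigma^2)/\lceil\nu/n\rceil$. Lemma 8 bounds the $L^{4n}$ norm of $\|x\|^2+\sigma^2$ by $C(\nu+n)$. So the replicas are independent given $x$, and
$$\mathbb E[\tilde x_i\mid x]=x,\qquad\operatorname{Cov}(\tilde x_i\mid x)\preceq\tau I,\qquad\|\tau\|_{L^{4n}}\le Cn.\tag{5}$$
Tensor products preserve the order of positive semidefinite matrices. Expanding $(xx^\top+\tau I)^{\otimes j}$ yields
$$\mathbb E[\tilde f^2\mid x]\le\sum_{i=0}^j\binom ji\tau^{j-i}S_i(x),$$
where $S_i(x)$ is the squared Frobenius norm of $T_f$ contracted with $i$ copies of $x$.

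By (F1), $S_i=\sum_\alpha p_\alpha^2$ for polynomials $p_\alpha\in\mathcal P_i$ with $\sum_\alpha\|p_\alpha\|^2=i!/j!$. For any $p\in\mathcal P_i$, (F1) and Lemma 1 give
$$\mathbb Ep(x)^8=\langle p^8,\phi_{8i}\rangle\le8^{4i}\|p\|^8\cdot2^{-8i}B.$$
Hence $\|S_i\|_{L^4}\le2^iB\,i!/j!$. By Hölder's inequality,
$$\big\|\mathbb E[\tilde f^2\mid x]\big\|_{L^2}\le2^nB\sum_{i=0}^j\frac{(Cn)^{j-i}}{(j-i)!}\le2^nBe^{Cn}.$$
Since $B\le e^n$, this bounds $\mathbb E\tilde f^2$. Conditional independence and Cauchy–Schwarz then bound $\mathbb E(\tilde f\tilde h')^2$. ∎

Call step $j$ *accurate* if, for all unit $f,h\in W_j$, each estimate in (3) is within $\eta$ of its mean. The last lemma bounds the loss from truncating $W_j$ to $V_j$.

**Lemma 4.** *If step $j$ is accurate, then for all $k$,*
$$\sqrt{w_k}\operatorname{dist}(\phi_{k,j},V_j)\le\sqrt{w_k}\operatorname{dist}(\phi_{k,j},W_j)+5B\sqrt\eta.$$
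*Also, $\|\hat\phi_j-\phi_j\|\le\operatorname{dist}(\phi_j,W_j)+3\eta B$.*

*Proof.* The first claim is trivial if $V_j=W_j$, so suppose otherwise. By Lemma 1, the $(D+1)$-st eigenvalue of $M_j$ is at most $B/\sqrt D\le\eta$. By the Courant–Fischer theorem, the $(D+1)$-st generalized eigenvalue of $(\hat M,\hat G)$ is at most $2\eta/(1-\eta)\le3\eta$. So every $h\in W_j$ that is $\hat G$-orthogonal to $V_j$ satisfies
$$M_j(h,h)\le3\eta\,\hat G(h,h)+\eta\|h\|^2\le5\eta\|h\|^2.$$

Write the orthogonal projection of $\phi_{k,j}$ onto $W_j$ as $f+h$, with $f\in V_j$ and $h$ as above. Since $\|f+h\|\le B$,
$$(1-\eta)\|h\|^2\le\hat G(h,h)=\hat G(h,f+h)\le\langle h,\phi_{k,j}\rangle+\eta B\|h\|.$$
Every component contributes nonnegatively to $M_j(h,h)$. Therefore
$$\langle h,\phi_{k,j}\rangle=\mathbb E_kh(x)\le\sqrt{M_j(h,h)/w_k}\le\sqrt{5\eta/w_k}\,\|h\|.$$
It follows that $\sqrt{w_k}\|h\|\le5B\sqrt\eta$, proving the first claim.

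For the second, let $p$ be the orthogonal projection of $\phi_j$ onto $W_j$, and let $h=\hat\phi_j-p$. Then
$$(1-\eta)\|h\|^2\le\hat\ell(h)-\hat G(h,p)\le\eta(1+B)\|h\|,$$
so $\|h\|\le3\eta B$. ∎

**Proof of Theorem 1.** The space $W_j$ has dimension at most $2d^2D$ and is independent of the data used in step $j$. Express the estimation errors in an orthonormal basis of $W_j$. By Lemma 3, their expected squared Frobenius norms are at most $(2d^2D)^2e^{Cn}/N$. For large $C_1$, Markov's inequality shows that all steps are accurate with probability at least $1-e^{-n}/2$. Assume this event.

Fix $k$ and let $E_j=\max_{i\le j}\sqrt{w_k}\operatorname{dist}(\phi_{k,i},V_i)$, so that $E_0=0$. In (2), replace $\phi_{k,j-1}$ and $\phi_{k,j-2}$ by their projections onto $V_{j-1}$ and $V_{j-2}$. The result lies in $W_j$. Lemmas 2 and 4 then give
$$E_j\le(1+2R/\sqrt j)E_{j-1}+5B\sqrt\eta,\qquad\text{hence}\qquad E_n\le5nB\sqrt\eta\,e^{4R\sqrt n}.$$
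Since $\sum_k\sqrt{w_k}\le\sqrt K$ and $V_j\subset W_j$, the second part of Lemma 4 yields
$$\|\hat\phi_j-\phi_j\|\le8n\sqrt K\,B\,e^{4R\sqrt n}e^{-3n}\le e^{-n}.$$
The last step uses $n\ge100(R^2+\log K+1)$. Put $\hat\Phi=\sum_{j\le n}\hat\phi_j$. By (1), Lemma 1 and $B^2\le e^{0.16n}$,
$$\|\mathcal W\hat\Phi-\rho\|_{\mathsf S}^2\le n(1+n^2)e^{-2n}+B^2\sum_{j>n}(1+j^2)4^{-j}\le e^{-n}.$$

The function $\hat\rho$ is an average of $N$ independent polynomials with mean $\mathcal W\hat\Phi$. For $z\sim\gamma$, the vector $z+\mathrm ig$ has the law of $\sqrt2\zeta$. Applying (F3) to $\hat\Phi$ and its derivatives gives
$$\mathbb E\|\hat\rho-\mathcal W\hat\Phi\|_{\mathsf S}^2\le\frac1N\sum_{j\le n}(1+j^2)2^j\|\hat\phi_j\|^2\le\frac{CB^2}N.$$
So this squared error is at most $e^{-n}$, except with probability $e^{-n}/2$. Altogether, $\|\hat\rho-\rho\|_{\mathsf S}\le2e^{-n/2}\le e^{-n/3}$.

It remains to bound the time. All stored basis polynomials can be evaluated at a real or complex point in $O(nd^2D^2)$ operations. Each $\tilde f$ takes at most $2^n$ evaluations. On an accurate step, $\hat G$ is positive definite on $W_j$, so the kernel of its matrix identifies the linear dependencies among the spanning products. The remaining work is linear algebra in dimension at most $2d^2D$. ∎

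**Proof of Corollary 1.** The preceding proof uses the data only through conditionally independent replicas satisfying (5). A sample of $p$ has the form $z=x+g$. We obtain replicas by Gaussian cloning (see Brennan et al. 2018). Draw $g_1,\dots,g_{2n}\sim\gamma$ with average $\bar g$, and set $\tilde x_i=z+\sqrt{2n}(g_i-\bar g)$. Given $x$, these are independent $N(x,2nI)$ vectors, so (5) holds.

Take $n=\lceil100(R^2+\log(K/\epsilon)+1)\rceil$, and let $\hat p$ be $\hat\rho$ times the standard Gaussian density. Then $\|\hat p-p\|_{L^1}\le\|\hat\rho-\rho\|_{\mathsf S}\le\epsilon$. ∎

## C Proof of Theorem 2

We call $(k,x+g)$ the *ideal pair*. The vector $z$ computed by Algorithm 2 need not be close to $x+g$ in total variation. However, sufficiently rare events for the ideal pair remain rare for $(k,z)$.

**Lemma 5.** *For every measurable $E\subset[K]\times\mathbb R^d$,*
$$\Pr[(k,z)\in E]\le5e^{-L}+\sqrt2\,e^{8L}\Pr[(k,x+g)\in E]^{1/2}.$$

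*Proof.* Let $\omega=\|x\|^2+\sigma^2$ and $\kappa=4\sqrt{L/m_1}\le1/2$. Given $x$ and $\hat\omega$, each $y_i'$ is a centered Gaussian with variance $\bar\omega=\omega+(m_1-\hat\omega)_+$. By Lemma 8, except with probability $5e^{-L}$,
$$\omega\le2\nu+L/2\le m_1/4,\qquad|\hat\omega-\omega|\le\kappa\omega,\qquad\Big|\frac{\|y'\|^2}{m_1\bar\omega}-1\Big|\le\kappa.\tag{6}$$
The first two bounds imply $|\bar\omega/m_1-1|\le\kappa/4$.

Condition on $k,x,\hat\omega,y'$ satisfying (6). The vectors $a_i$ in step 2 are then independent, with laws $N(y_i'x/\bar\omega,\,I-xx^\top/\bar\omega)$. Hence
$$z\sim N(\beta x,\;I-xx^\top/\bar\omega),\qquad\beta=\|y'\|/\bar\omega.$$
By (6), $|\beta-1|\le|\beta^2-1|\le2\kappa$.

This law differs from $N(x,I)$ only in the direction of $x$. In that direction, the mean is shifted by at most $2\kappa\|x\|\le4\sqrt L$, and the variance lies in $[1/2,1]$. By Lemma 9(i), the density ratio has second moment at most $2e^{16L}$. Apply Cauchy–Schwarz, and average over the conditioning using concavity of the square root. ∎

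Set $t=18L$. The next two lemmas concern the ideal pair, which we also denote by $(k,z)$. Given $k$, we have $z-\mu_k\sim N(0,I+\Sigma_k)$. For any fixed matrix $X$ with $\|X\|\le1$ and any $b>0$, Lemma 8 gives
$$\Pr\big[\|X(z-\mu_k)\|>2(\|X\|_F+\sqrt b)\ \big|\ k\big]\le e^{-b}.\tag{7}$$

**Lemma 6.** *With probability at least $1-2e^{-t}$ over the ideal pair,*
$$\|\nabla\log\rho(z)-u_k(z)\|\le C\sqrt L,\qquad\nabla^2\log\rho(z)=H_k+X+Y,$$
*where $\|X\|_F\le C\sqrt L$, $Y\succeq0$ and $\operatorname{tr}Y\le CL$.*

*Proof.* Let $\pi_l=w_l\rho_l(z)/\rho(z)$ be the posterior weights, and let $\Delta_{kl}=\Delta_1(\theta_k,\theta_l)$. Differentiating $\log\rho$ and using (4) gives
$$\nabla\log\rho=\bar u:=\sum_l\pi_lu_l,\qquad\nabla^2\log\rho=\sum_l\pi_lH_l+\sum_l\pi_l(u_l-\bar u)(u_l-\bar u)^\top.$$
Let $Y$ be the last sum, and let $X=\sum_l\pi_l(H_l-H_k)$.

We first show that the posterior favors components near $\theta_k$. Note that $\rho\ge\sqrt{w_k\rho_kw_l\rho_l}$ for all $k,l$. Jensen's inequality and Lemma 9(ii) give
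$$\mathbb E\exp\Big(\frac1{21}\sum_l\pi_l\Delta_{kl}^2\Big)\le\sum_{k,l}e^{\Delta_{kl}^2/21}\int\frac{w_k\rho_k\,w_l\rho_l}{\rho}\,d\gamma\le\sum_{k,l}\sqrt{w_kw_l}\le K.$$
So $\sum_l\pi_l\Delta_{kl}^2\le21(t+\log K)\le CL$, except with probability $e^{-t}$. Since
$$H_l-H_k=(I+\Sigma_l)^{-1}(\Sigma_l-\Sigma_k)(I+\Sigma_k)^{-1},$$
we have $\|H_l-H_k\|_F\le\Delta_{kl}$. This bounds $\|X\|_F$.

Next,
$$u_l-u_k=(I-H_l)(\mu_l-\mu_k)+(H_l-H_k)(z-\mu_k).$$
Apply (7) to each $H_l-H_k$ with $b=t+\log K$. Except with probability $e^{-t}$, every $l$ satisfies $\|u_l-u_k\|\le3\Delta_{kl}+C\sqrt L$. Hence $\sum_l\pi_l\|u_l-u_k\|^2\le CL$. This sum equals $\|\bar u-u_k\|^2+\operatorname{tr}Y$, which proves the remaining bounds. ∎

We now pass from $\rho$ to $\hat\rho$. The matrix $Y$ is only known to have Frobenius norm $O(L)$, and clipping reduces its effect to $O(\sqrt L)$.

**Lemma 7.** *There is a universal constant $C_2$ with the following property. Fix $\hat\rho$ with $\|\hat\rho-\rho\|_{\mathsf S}\le e^{-n/3}$. With probability at least $1-4e^{-t}$ over the ideal pair,*
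$$\|\hat u-u_k(z)\|\le C_2\sqrt L,\qquad\|\hat H-H_k\|_F\le C_2\sqrt L.\tag{8}$$

*Proof.* For a function $f$, write $[f]=(f^2+\|\nabla f\|^2+\|\nabla^2f\|_F^2)^{1/2}$. Since $z$ has density $\rho$ with respect to $\gamma$,
$$\mathbb E\big[[f](z)/\rho(z)\big]=\int[f]\,d\gamma\le\|f\|_{\mathsf S}.$$
Put $\alpha=e^{t-n/3}\le1/2$ and $\Gamma=2Be^t$. By Markov's inequality and Lemma 1, except with probability $2e^{-t}$, we have $[\hat\rho-\rho]\le\alpha\rho$ and $[\rho]\le\Gamma\rho$ at $z$.

On this event $\hat\rho\ge\rho/2$. The ratios $\nabla\hat\rho/\hat\rho$ and $\nabla^2\hat\rho/\hat\rho$ then differ from their counterparts for $\rho$ by at most $2\alpha(1+\Gamma)\le4\alpha\Gamma$. Now use $\nabla^2\log f=\nabla^2f/f-\nabla f\nabla f^\top/f^2$. The gradient and Hessian of $\log\hat\rho$ have errors, in Euclidean and Frobenius norm, at most
$$20\alpha\Gamma^2=80\exp(16R^2+54L-n/3)\le1.$$

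Intersect this event with that of Lemma 6. The bound on $\hat u$ follows. Also, $\nabla^2\log\hat\rho(z)=H_k+X'+Y$ with $\|X'\|_F\le C\sqrt L$.

Clipping is the Frobenius projection onto the convex set $\{0\preceq H\preceq I/2\}$, which contains $H_k$. The projection inequality and $\|\hat H-H_k\|\le1/2$ give
$$\|\hat H-H_k\|_F^2\le\operatorname{tr}\big[(\hat H-H_k)(X'+Y)\big]\le\|\hat H-H_k\|_F\|X'\|_F+\tfrac12\operatorname{tr}Y.$$
Hence $\|\hat H-H_k\|_F^2\le\|X'\|_F^2+\operatorname{tr}Y\le CL$. ∎

**Proof of Theorem 2.** Since $R^2\le\nu$, a large $C_0$ ensures $m\ge2(\nu+n)$ and $m\ge2m_1$. Theorem 1 applies and fails with probability at most $e^{-L}$. Condition on a successful $\hat\rho$. From now on $z$ is the vector computed from the new sketch. Call a pair $(k,z)$ *good* if it satisfies (8).

Condition also on the reference list. Consider the event that the new pair is good and that
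$$\|(\hat H_i-H_k)(z-\mu_k)\|\le2\big(\|\hat H_i-H_k\|_F+\sqrt{t+\log J}\big)\quad\text{for all }i\le J.\tag{9}$$
For the ideal pair, Lemma 7 and (7) bound the probability of failure by $5e^{-t}$. By Lemma 5, the actual probability of failure is at most $5e^{-L}+\sqrt{10}\,e^{-L}\le9e^{-L}$.

Given only $\hat\rho$, the new pair and the $J$ reference pairs are i.i.d. At most $K$ of these $J+1$ pairs can be the only good pair with their label. By symmetry, the new pair is one of them with probability at most $K/(J+1)\le e^{-L}$.

Thus, except with total probability $11e^{-L}\le\delta$, the new pair is good, (9) holds, and some good reference pair has label $k$. That reference matrix is within $2C_2\sqrt L$ of $\hat H$, so $\|H^\circ-H_k\|_F\le3C_2\sqrt L$. By (4),
$$\hat\Sigma-\Sigma_k=(I-\hat H)^{-1}(\hat H-H_k)(I-H_k)^{-1},$$
$$\hat\mu-\mu_k=(I-H^\circ)^{-1}\big[\hat u-u_k(z)+(H_k-H^\circ)(z-\mu_k)\big].$$
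Each inverse has norm at most $2$, and $\log J\le2L$. By (8) and (9), both errors are at most $C\sqrt L$.

The gradient and Hessian of the circuit $\hat\rho$ can be computed with overhead $O(d^2)$. The sample and time bounds therefore follow from Theorem 1 and $J\le e^{2L}$. ∎

## D Proof of Theorem 3

When the mixture is known, training sketches carry no information about the new label. So it suffices to consider a single sketch. Let $A$ be the matrix with rows $a_i^\top$.

**Part (a).** Work in $\mathbb R^r$; larger dimensions follow by padding with zeros. By Lemma 10(i), there are $c_1,\dots,c_K\in\{\pm1\}^{r/2}$ with pairwise Hamming distances at least $r/8$. Put
$$Z_k=\operatorname{diag}(c_k,-c_k),\qquad\Sigma_k=\frac{I+5\epsilon Z_k}{2\sqrt r}.$$
The stated norm bounds hold, and $\|\Sigma_k-\Sigma_l\|_F\ge5\epsilon/2$ for $k\ne l$. So an estimate with error at most $\epsilon$ determines $k$.

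Let $m'=\min\{m,r\}$. Let $U\in\mathbb R^{r\times m'}$ be the Gram–Schmidt basis of the row space of $A$, which is Haar distributed. Given $A$, observing the sketch is equivalent to observing $U^\top x$. Compare its law with the law under covariance $I/(2\sqrt r)$. Since $b-\log(1+b)\le b^2$ for $|b|\le1/2$, Lemma 9(iii) bounds the conditional KL divergence by $\frac{25}2\epsilon^2\|U^\top Z_kU\|_F^2$.

We have $\operatorname{tr}Z_k=0$ and $Z_k^2=I$. For distinct columns $u,u'$ of $U$, it follows that
$$\mathbb E(u^\top Z_ku)^2=\frac2{r+2},\qquad\mathbb E(u'^\top Z_ku)^2\le\frac1{r-1}.$$
Both are at most $2/r$. So the mutual information between $k$ and the sketch is at most $25\epsilon^2m'^2/r$. By Lemma 10(ii) and $K\ge16$, success probability $1/2$ requires this to be at least $\frac14\log K$. Rearranging proves the claim.

**Part (b).** Given $A$ and label $k$, the measurements have law $N(A\mu_k,S_k)$, where $S_k=A\Sigma_kA^\top+\sigma^2I$. Put $b=A(\mu_k-\mu_l)$ and $X=S_k-S_l$. By Lemma 9(iii), the sum of the two KL divergences between labels $k$ and $l$ is
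$$\tfrac12b^\top(S_k^{-1}+S_l^{-1})b+\tfrac12\operatorname{tr}(S_l^{-1}XS_k^{-1}X)\le\frac{\|b\|^2}{\sigma^2}+\frac{\|X\|_F^2}{2\sigma^4}.$$
We have $\mathbb E\|b\|^2=m\|\mu_k-\mu_l\|^2$. Because the traces are equal, $\mathbb E\|X\|_F^2=m(m+1)\|\Sigma_k-\Sigma_l\|_F^2$. So the KL divergence between the two laws of the sketch is at most $\Delta_s(\theta_k,\theta_l)^2$. Apply Lemma 10(iii) to the event that the prediction differs from $k$. ∎

## E Technical Lemmas

**Lemma 8** (Gaussian concentration; Laurent and Massart 2000). *Let $b>0$. A Gaussian vector $\xi$ with covariance $S$ satisfies*
$$\Pr\big[\|\xi\|>(\mathbb E\|\xi\|^2)^{1/2}+\sqrt{2b\|S\|}\big]\le e^{-b}.$$
*Consequently, the $L^p$ norm of $\|\xi\|^2$ is at most $C(\mathbb E\|\xi\|^2+p\|S\|)$ for $p\ge1$. Also, $\Pr[|\chi_q^2-q|>2\sqrt{qb}+2b]\le2e^{-b}$.*

**Lemma 9** (Gaussian divergences).

*(i) For $0<a<2$, the density ratio of $N(b,a)$ to $N(0,1)$ has second moment $(a(2-a))^{-1/2}e^{b^2/(2-a)}$ under $N(0,1)$.*

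*(ii) Under Assumption 1 with $s=1$, $\int\sqrt{\rho_k\rho_l}\,d\gamma\le\exp(-\Delta_1(\theta_k,\theta_l)^2/21)$.*

*(iii) For positive definite $S$ and $S'$,*
$$2\,\mathrm{KL}\big(N(b,S)\,\|\,N(b',S')\big)=(b-b')^\top S'^{-1}(b-b')+\operatorname{tr}(S'^{-1}S-I)-\log\det(S'^{-1}S).$$

*Proof.* Parts (i) and (iii) are standard Gaussian integrals. For (ii), put $S=I+(\Sigma_k+\Sigma_l)/2$ and $Z=S^{-1/2}(\Sigma_k-\Sigma_l)S^{-1/2}/2$. The Bhattacharyya formula gives
$$-\log\int\sqrt{\rho_k\rho_l}\,d\gamma=\tfrac18(\mu_k-\mu_l)^\top S^{-1}(\mu_k-\mu_l)-\tfrac14\log\det(I-Z^2).$$
Since $\|S\|\le9/8$ and $-\log\det(I-Z^2)\ge\|Z\|_F^2$, this is at least $\frac19\|\mu_k-\mu_l\|^2+\frac4{81}\|\Sigma_k-\Sigma_l\|_F^2$. ∎

**Lemma 10** (Gilbert–Varshamov, Fano and Bretagnolle–Huber; see Tsybakov 2009).

*(i) The cube $\{\pm1\}^q$ contains at least $e^{q/8}$ points with pairwise Hamming distances at least $q/4$.*

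*(ii) Let $k$ be uniform on $[K]$, and let an observation have law $P_k$. Their mutual information $\mathcal I$ is at most $\frac1K\sum_k\mathrm{KL}(P_k\|Q)$ for every $Q$. Any guess of $k$ is correct with probability at most $(\mathcal I+\log2)/\log K$.*

*(iii) For all probability measures $P,Q$ and events $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.*
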